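# Accelerated multi-criteria IMRT optimisation of convexifiable criteria without knowing their convex reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radiobiological criteria for intensity-modulated radiation therapy (IMRT) are commonly made tractable by finding increasing transformations that make them convex. We show that, for computing a treatment plan, it suffices that these transformations exist. Suppose that the plans form a compact convex set of diameter $R$, that every criterion is convexifiable, and that the prescribed goals can be met together. We give a deterministic algorithm that uses only gradient directions and comparisons of criterion values. After $O(T\log^2T)$ evaluations per criterion, it returns one plan that misses each goal by at most $(11LR^2+\Gamma R)/T^2$ on the scale of *every* smooth convexification. Here $\Gamma$ and $L$ are the Lipschitz constants of the transformed criterion and of its gradient. The count excludes the exact projections used by the algorithm, and is independent of the numbers of criteria and bixels. In high dimension it is optimal up to logarithmic factors, even among deterministic first-order methods that are given the transformations. We extend the result to constrained minimisation, Hölder gradients, strong convexity and pure comparisons. Approximating the whole Pareto frontier is different. For two criteria with Lipschitz convexifications, in dimension of order $\log(1/\epsilon)$, deterministic methods reach accuracy $\epsilon$ with $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ evaluations if the transformations are known, but need $\Omega(1/\epsilon)$ if they are not.

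**Keywords:** Radiotherapy, multi-criteria optimisation, convexifying transformation, accelerated methods, oracle complexity

## 1. Introduction

Fluence map optimisation for intensity-modulated radiation therapy (IMRT) has to reconcile several plan evaluation criteria. Important ones, such as tumour control probability (TCP) and normal tissue complication probability, are sigmoidal in dose. Romeijn, Dempsey & Li (2004) observed that each criterion may be replaced by a strictly increasing function of itself without changing the Pareto optimal plans, and used this freedom to obtain convex problems. Hoffmann et al. (2008) found such transformations for criteria based on the linear-quadratic (LQ) model. They also pointed out that transformations differ in quality, and that better ones than those in use may exist. Many criteria have since been put in conic form (ten Eikelder et al. 2021).

This programme needs a new analysis for each dose-response model, and its outcome depends on which transformation is found. The Pareto optimal plans do not depend on that choice. We ask whether the *cost of computing them* does.

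When smooth convex criteria are given explicitly, accelerated methods have an error of order $Q^{-2}$ after $Q$ evaluations, also under constraints (Nesterov 2004, Lan 2015, Deng, Lan & Lin 2024). These methods use function values and gradient lengths, which an unknown transformation conceals. Cutting-plane methods do without this information, but their cost grows with the dimension (Nemirovski & Yudin 1983). Normalised subgradient methods are dimension-free, but their general guarantee is of order $Q^{-1/2}$ (Kiwiel 2001).

Two lines of work come closest to our question. Richtárik & Mahran (2026) obtain acceleration from gradient directions and comparisons for *one unconstrained* smooth convex function; see also the preprint arXiv:2612.48260. Liu & Grimmer (2023) and Samakhoana & Grimmer (2024) obtain accelerated rates over smooth convex sets from line searches and normal vectors. They need an interior point of each set, and their bounds depend on its depth.

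With several criteria there is no evident merit function to search on, since neither a sum nor a maximum of criteria survives separate transformations. We avoid merit functions altogether. Each criterion keeps its own plan, and all these plans are drawn towards a common guide point until they merge. The guide is steered so that no plan deteriorates much on the way.

To our knowledge, this gives the first accelerated bound for arbitrarily many criteria with unknown convexifying transformations and without an interiority assumption. We also prove that knowing the transformations can save a quadratic factor when the whole frontier of two nonsmooth criteria is wanted.

## 2. Mathematical definitions

### 2.1. Multi-criteria optimisation for IMRT

A plan is a vector $x$ of $N$ bixel weights, with dose distribution $\mathbf D=\mathbf Px$. The allowed plans form a nonempty compact convex set $X\subset\mathbb R^N$. Norms are Euclidean, $R>0$ is a known bound on the diameter of $X$, and $\Pi_W$ is the projection onto a closed convex set $W$.

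Lower values of the criteria $F_1,\dots,F_K:X\to\mathbb R$ are preferred. Given goals $c_k$, we consider the problem

$$\text{find }x\in X\text{ with }F_k(x)\le c_k,\qquad k=1,\dots,K,\tag{1}$$

and, for $K\ge2$, the problem

$$\min\{F_1(x): x\in X,\ F_k(x)\le c_k,\ k=2,\dots,K\}.\tag{2}$$

Every Pareto optimal plan solves (2) for suitable goals.

### 2.2. Queries and convexifications

A *query* of a criterion $F$ at $x\in X$ returns a unit vector $u(x)$. It also allows $F(x)$ to be compared with the goal and with earlier values of the same criterion. For differentiable $F$ one takes $u=\nabla F/\|\nabla F\|$, with an arbitrary choice where the gradient vanishes. We count queries. Computations involving only $X$ and known half-spaces are taken to be exact and are not counted.

**Definition 1.** *Let $h$ be strictly increasing on an interval containing the values of $F$ and its goal. The function $G=h\circ F$ is a* convexification *with constants $L,\Gamma\ge0$ and $\delta\ge\sigma\ge0$ if it is $\Gamma$-Lipschitz and there is a function $\gamma:X\to[0,\Gamma]$ such that*

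$$\ell_z(x)-\sigma\le G(x)\le\ell_z(x)+\tfrac L2\|x-z\|^2+\delta\qquad(x,z\in X),\tag{3}$$

*where $\ell_z(x)=G(z)+\gamma(z)\langle u(z),x-z\rangle$. It is* smooth *if $\delta=\sigma=0$.*

If $F$ and $h$ are differentiable and $G$ is convex with an $L$-Lipschitz gradient, then $G$ is a smooth convexification with $\gamma=\|\nabla G\|$. On nonnegative doses, this covers the transformed Relative Seriality criterion of Hoffmann et al. (2008), and their transformed LQ-Poisson TCP when $\alpha^2n>2\beta$.

Following Devolder, Glineur & Nesterov (2014) and Nesterov (2015), we use $\delta$ to include less smooth functions. The constant $\sigma$ allows for inexact directions and is needed only in Section 4.4.

## 3. Methods

The algorithm has two parameters, an integer $T\ge2$ and a number $0<\zeta\le1$. Let $J$ be the least positive integer with $12JT^32^{-J}\le\zeta$, so that $J=O(\log(T/\zeta))$. Put

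$$\tau=1/T,\qquad\eta=2^{-J},\qquad m=5JT.$$

The algorithm never uses $h$, $\gamma$ or the constants of Definition 1.

### 3.1. Cuts for a single criterion

A query at $z$ gives the half-space $H(z)=\{w:\langle u(z),w-z\rangle\le0\}$. The first inequality in (3) shows that

$$G(z)>G(x^*)+\sigma\quad\Longrightarrow\quad\langle u(z),x^*-z\rangle<0\qquad(x^*\in X).\tag{4}$$

The procedure $\mathrm{Cut}(x,v,c)$ takes a plan $x\in X$, a guide $v\in X$ and a goal $c$. For $w\in X$ write

$$y(w)=(1-\tau)x+\tau w.$$

Call $w$ *high* if $F(y(w))>c$, and *low* otherwise. The procedure starts with $W=X$ and returns the final $W$. To *cut at $w$* means to replace $W$ by $W\cap H(y(w))$.

**(a)** If $v$ is high, put $w_0=v$ and cut at $w_0$. Then do the following for $i=1,\dots,J$, stopping if $W$ becomes empty.

- Put $w_i=\Pi_W(v)$.
- If $w_i$ is high, cut at $w_i$.
- If $w_i$ is low, bisect $[w_{i-1},w_i]$ a total of $J$ times, keeping one high and one low end. Cut at the final high end and stop.

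**(b)** If $v$ is low, let $w(r)$ maximise $\langle u(y(v)),w\rangle$ over $\{w\in X:\|w-v\|\le r\}$.

- If $w(R)$ is low, make no cut.
- Otherwise, bisect $[0,R]$ a total of $J$ times to find $r_-$ and $r_+=r_-+\eta R$ with $w(r_-)$ low and $w(r_+)$ high. Cut at $w(r_+)$.

The procedure makes at most $2J+2$ queries and cuts only at high points. We allow $c=-\infty$, with $h(c)=-\infty$; then at most $J+1$ queries are made.

**Lemma 1.** *Let $G=h\circ F$ be any convexification, and put $\rho=4\delta+\eta(\Gamma R+LR^2)$. Every $v'\in\mathrm{Cut}(x,v,c)$ satisfies*

$$G\big((1-\tau)x+\tau v'\big)\le\max\{G(x),h(c)\}+4L\tau^2\|v'-v\|^2+\rho.\tag{5}$$

The proof is in Appendix A. The main loss in (5) is quadratic in the movement of the guide, and the bound holds wherever in $W$ the other criteria push the guide. The coupling of an averaged plan with a projected guide is taken from accelerated level methods (Lan 2015), where the depth of each cut is computed from values of $G$.

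### 3.2. Anchor plans

An anchor plan approximately minimises one criterion over $X$. To compute it, start from any $x_0=v_0\in X$ and repeat for $t=0,\dots,m-1$:

1. Compute $W=\mathrm{Cut}(x_t,v_t,-\infty)$. Stop if it is empty.
2. Put $v_t'=\Pi_W(v_t)$ and $y_t=(1-\tau)x_t+\tau v_t'$. Query $u_t=u(y_t)$. Stop if $y_t$ minimises $\langle u_t,\cdot\rangle$ on $X$.
3. Choose $\lambda_t>0$ such that $v_{t+1}=\Pi_X(v_t'-\lambda_tu_t)$ satisfies
$$\lambda_t\langle u_t,y_t-v_{t+1}\rangle=R^2/m.\tag{6}$$
4. Put $x_{t+1}=(1-\tau)x_t+\tau v_{t+1}$.

If all rounds are completed, query $x_m$. The anchor is the best point queried during the run.

Equation (6) has a solution. Its left side is continuous in $\lambda_t$ and vanishes at zero. It tends to infinity with $\lambda_t$, because $\langle u_t,v_{t+1}\rangle$ tends to $\min_X\langle u_t,\cdot\rangle<\langle u_t,y_t\rangle$.

### 3.3. Merging the anchor plans

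Let $x_k^0$ be the anchor of $F_k$, and take any $v_0\in X$. Repeat for $t=0,\dots,m-1$:

1. Compute $W_t=\bigcap_k\mathrm{Cut}_k(x_k^t,v_t,c_k)$, where $\mathrm{Cut}_k$ uses $F_k$. *Reject* the goals if $W_t$ is empty.
2. Put $v_{t+1}=\Pi_{W_t}(v_t)$. *Reject* the goals if $\sum_{i\le t}\|v_{i+1}-v_i\|^2>R^2$.
3. Put $x_k^{t+1}=(1-\tau)x_k^t+\tau v_{t+1}$ for every $k$.

If the goals are not rejected, return $\hat x=x_1^m$.

## 4. Results

### 4.1. Meeting prescribed goals

For a convexification $G_k=h_k\circ F_k$, define

$$E_k=\frac{11L_kR^2+\zeta\Gamma_kR}{T^2}+48JT\delta_k.\tag{7}$$

Suppose that all criteria have smooth convexifications and that (1) is feasible. Theorem 1 in Appendix B shows that at most $36J^2T$ queries per criterion produce a plan with

$$h_k(F_k(\hat x))\le h_k(c_k)+\frac{11L_kR^2+\zeta\Gamma_kR}{T^2},\qquad k=1,\dots,K.\tag{8}$$

Since the algorithm does not depend on the transformations, *the same plan satisfies (8) for all smooth convexifications at once*. The feasible set may be a single point.

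The term in $\Gamma_k$ can be reduced at logarithmic cost through $\zeta$. It cannot be removed: the goals $x\le x^*$ and $x\ge x^*$ on an interval have $L_k=0$, but a bounded number of comparisons cannot locate every $x^*$ exactly.

### 4.2. Constrained minimisation

In (2) the optimal value is unknown, and there is no known scale on which to bisect it. We bisect a segment of plans instead. For smooth convexifications and feasible constraints, $O(J^3T)$ queries per criterion give a plan within $2E_1$ of the optimum and within $E_k$ of each goal, on the transformed scales (Theorem 2, Appendix C).

### 4.3. Other smoothness classes and optimality

Suppose that $G_k$ is convex, and that $\gamma_ku_k$ is a field of subgradients that is Hölder continuous with exponent $\nu\in[0,1]$ and constant $M$. With no change to the algorithm, $E_k$ can be replaced by

$$70\,J^{(1-\nu)/2}\,\frac{MR^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{\zeta\Gamma_kR}{T^2}\tag{9}$$

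(Theorem 3, Appendix D). Each criterion obtains the rate of its own smoothness class, so a nonsmooth maximum-dose criterion does not slow down a smooth TCP criterion.

The exponents cannot be improved. On a Euclidean ball of diameter $R$, every deterministic method with $Q<N$ value and subgradient evaluations has error $\Omega(MR^{1+\nu}Q^{-(1+3\nu)/2})$ for some convex function of this class (Nemirovski & Yudin 1983, Guzmán & Nemirovski 2015). This lower bound already applies to one criterion with a known transformation.

For smooth, strongly convex convexifications with condition numbers at most a known $\kappa$, restarts solve a feasible problem (1) with $\sqrt\kappa$ queries per criterion, up to logarithmic factors (Theorem 4, Appendix D).

### 4.4. Comparisons alone

Gradient directions are unnecessary if the smooth convexifications extend to a known neighbourhood of $X$. Then $O(NT\log^3(NT/\zeta))$ comparisons per criterion give the accuracy (8) up to a factor of two, provided the goals can be met with a small margin (Theorem 5, Appendix E). This carries comparison-based acceleration from one unconstrained function to any number of constraints.

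### 4.5. TCP function using the LQ-Poisson model

The guarantee can be much better than that for the customary transformation. Let $X$ and $\mathbf P$ be nonnegative, and let

$$\mathrm{TCP}=\exp\Big[-N_0\sum_i\omega_i\,e^{-\alpha D_i-\beta D_i^2/n}\Big],$$

with $N_0$ clonogens, $n$ fractions and relative volumes $\omega_i>0$ summing to one. Assume $\alpha,\beta>0$ and $p=2\beta/(n\alpha^2)<1$.

The curvature of $-\ln\mathrm{TCP}$ is proportional to $N_0$. Theorem 6 in Appendix F shows that $(-\ln\mathrm{TCP})^p/p$ is also convex, with constants proportional to $N_0^p$. The prostate parameters quoted by Hoffmann et al. (2008) give $p\approx0.14$, so $N_0=10^7$ is replaced by about $10$. The algorithm attains the resulting bound without being given this transformation.

### 4.6. Approximation of the Pareto efficient frontier

A finite set of plans is an *$\epsilon$-database* for $G_1,G_2$ if, for every $x\in X$, some convex combination $\bar x$ of these plans satisfies $G_k(\bar x)\le G_k(x)+\epsilon$ for $k=1,2$.

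Theorem 7 in Appendix G considers convex, 3-Lipschitz functions $G_1,G_2$ in dimension of order $\log(1/\epsilon)$. If the transformations are known, $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ queries yield an $\epsilon$-database. If they are unknown, every deterministic method needs $\Omega(1/\epsilon)$ queries, even when it sees the numerical values of $F_1$ and $F_2$.

## 5. Discussion and conclusions

Convex reformulation has been used both to compute plans efficiently and to approximate the frontier by Sandwich bounds (Rote 1992, Siem, den Hertog & Hoffmann 2008). These two uses behave differently. For computing a plan, the worst-case first-order rate of the best transformations is available, up to logarithmic factors, without finding them. For the frontier, knowing a transformation can have real value, which supports the emphasis that Hoffmann et al. (2008) placed on that application.

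Our bounds concern evaluations of the criteria. Each merging round also projects onto the intersection of $X$ with at most $K(J+1)$ half-spaces, and this work grows with $K$ and $N$. We have not tested the method on clinical data, and the results do not cover criteria that have no convexification. It remains open whether the logarithmic factors can be reduced, and whether the separation in Section 4.6 persists for smooth convexifications.

## References

A few accelerated results when the oracle can only compare function values, preprint, arXiv:2612.48260.

Bronshtein, E. M. & Ivanov, L. D. (1975). The approximation of convex sets by polyhedra, *Sib Math J* **16**: 852–3.

Deng, Q., Lan, G. & Lin, Z. (2024). Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, preprint.

Devolder, O., Glineur, F. & Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle, *Math Program* **146**: 37–75.

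Guzmán, C. & Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization, *J Complexity* **31**: 1–14.

Hoffmann, A. L., den Hertog, D., Siem, A. Y. D., Kaanders, J. H. A. M. & Huizenga, H. (2008). Convex reformulation of biologically-based multi-criteria intensity-modulated radiation therapy optimization including fractionation effects, *Phys Med Biol* **53**: 6345–62.

Karabag, M. O., Neary, C. & Topcu, U. (2021). Smooth convex optimization using sub-zeroth-order oracles, *Proc AAAI Conf Artif Intell* **35**.

Kiwiel, K. C. (2001). Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math Program* **90**: 1–25.

Lan, G. (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math Program* **149**: 1–45.

Liu, N. & Grimmer, B. (2023). Gauges and accelerated optimization over smooth and/or strongly convex sets, preprint.

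Nemirovski, A. & Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

Nesterov, Y. (2015). Universal gradient methods for convex optimization problems, *Math Program* **152**: 381–404.

Richtárik, P. & Mahran, A. (2026). Near-optimal smooth convex optimization with a comparison oracle, preprint, arXiv:2611.29533.

Romeijn, H. E., Dempsey, J. F. & Li, J. G. (2004). A unifying framework for multi-criteria fluence map optimization models, *Phys Med Biol* **49**: 1991–2013.

Rote, G. (1992). The convergence rate of the Sandwich algorithm for approximating convex functions, *Computing* **48**: 337–61.

Samakhoana, T. & Grimmer, B. (2024). Scalable projection-free optimization methods via multiradial duality theory, preprint.

Siem, A. Y. D., den Hertog, D. & Hoffmann, A. L. (2008). The effect of transformations on the approximation of univariate (convex) functions with applications to Pareto curves, *Eur J Oper Res* **189**: 347–62.

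ten Eikelder, S. C. M., Ajdari, A., Bortfeld, T. & den Hertog, D. (2021). Conic formulation of fluence map optimization problems, *Phys Med Biol* **66**: 225016.

Zhang, C. & Li, T. (2024). Comparisons are all you need for optimizing smooth functions, preprint.

## Appendix A.

*Proof of Lemma 1.* Put $b=h(c)$, $d=\|v'-v\|$, $s=\tau d$ and

$$e(w)=G(y(w))-\max\{G(x),b\}.$$

Let $z=y(w)$ and $w'\in X\cap H(z)$. Since $\ell_z$ is affine,

$$\ell_z(y(w'))=(1-\tau)\ell_z(x)+\tau\ell_z(w')\le(1-\tau)(G(x)+\sigma)+\tau G(z).$$

The second inequality in (3), with $\sigma\le\delta$, therefore gives

$$e(w')\le\tau e(w)+\tfrac L2\tau^2\|w'-w\|^2+2\delta.\tag{A.1}$$

We must show that $e(v')\le4Ls^2+\rho$.

*Case (a).* The point $v'$ belongs to every intermediate set $W$. Hence all the $w_i$, and all points on segments between them, lie within distance $d$ of $v$.

If no bisection occurs, put $w_{J+1}=v'$. By (A.1),

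$$e(w_{i+1})\le\tau e(w_i)+2Ls^2+2\delta,\qquad i=0,\dots,J.$$

As $e(w_0)\le\Gamma R$ and $\tau\le\frac12$, we get $e(v')\le\eta\Gamma R+4Ls^2+4\delta$.

If a bisection occurs, its final high end $w$ is within $\eta R$ of a low point, so $e(w)\le\eta\Gamma R$. Then (A.1) gives $e(v')\le\eta\Gamma R+2Ls^2+2\delta$.

*Case (b).* Write $\ell=\ell_{y(v)}$, and put $r_-=R$ if no cut is made. Every $w\in X$ with $\|w-v\|\le r_-$ satisfies

$$\ell(y(w))\le\ell\big(y(w(r_-))\big)\le b+\sigma.\tag{A.2}$$

If $d\le r_-$, then (A.2) and (3) give $e(v')\le\frac12Ls^2+2\delta$.

Otherwise a cut was made at $w=w(r_+)$, and $\tau r_+\le s+\eta R/2$. The point $v+(r_-/r_+)(w-v)\in X$ is within $r_-$ of $v$ and within $\eta R$ of $w$. Thus (A.2) gives $\ell(y(w))\le b+\sigma+\eta\Gamma R$, and by (3)

$$e(w)\le\eta\Gamma R+Ls^2+\tfrac14L\eta^2R^2+2\delta.$$

Moreover,

$$\tau^2\|v'-w\|^2\le(2s+\eta R/2)^2\le6s^2+\tfrac34\eta^2R^2.$$

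Substitution in (A.1) yields

$$e(v')\le\tfrac72Ls^2+3\delta+\tfrac12\eta\Gamma R+\tfrac12L\eta^2R^2\le4Ls^2+\rho.\qquad\square$$

## Appendix B.

We first analyse the anchor plans and then prove the main theorem.

**Lemma 2.** *For every convexification $G$, the anchor $a$ of Section 3.2 satisfies*

$$G(a)\le\min_XG+6LR^2/T^2+(m+1)\rho.$$

*Proof.* Let $x^*$ minimise $G$, and put $g=G-G(x^*)-\sigma$ and $g_+=\max\{g,0\}$. The claim holds if a queried point has $g\le0$. Assume therefore that $g>0$ at all queried points. By (4), every cut contains $x^*$ and $\langle u_t,y_t-x^*\rangle>0$. In particular, the run does not stop early.

Define

$$\theta_t=\frac{\langle u_t,y_t-x^*\rangle}{\langle u_t,y_t-v_{t+1}\rangle}>0,\qquad q_t=\|v_t'-v_t\|^2+\|v_{t+1}-v_t'\|^2.$$

The optimality conditions of the two projections, followed by (6), give

$$\begin{aligned}\|v_{t+1}-x^*\|^2&\le\|v_t-x^*\|^2-q_t+2\lambda_t\langle u_t,x^*-v_{t+1}\rangle\\&=\|v_t-x^*\|^2-q_t+\frac{2R^2}{m}(1-\theta_t).\end{aligned}$$

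Summing over $t$, we obtain $\sum q_t\le3R^2$ and $\sum\theta_t\le3m/2$. Hence $\theta_t\le3$ in at least $m/2$ rounds. Put $\chi_t=1/3$ in these rounds and $\chi_t=0$ in the others.

By (3), $\gamma(y_t)\langle u_t,y_t-x^*\rangle\ge g(y_t)$. Consequently

$$\ell_{y_t}(v_{t+1})-G(x^*)-\sigma\le(1-1/\theta_t)\,g(y_t)\le(1-\chi_t)\,g(y_t).$$

Apply (3) with $z=y_t$ at $x_t$ and at $x_{t+1}$. This gives

$$g(x_{t+1})\le(1-\tau)g(x_t)+\tau(1-\chi_t)g(y_t)+\tfrac L2\tau^2\|v_{t+1}-v_t'\|^2+2\delta.$$

Lemma 1 gives $g(y_t)\le g(x_t)+4L\tau^2\|v_t'-v_t\|^2+\rho$. Since $\tau\le\frac12$ and $2\delta\le\rho/2$, it follows that

$$g_+(x_{t+1})\le(1-\tau\chi_t)\,g_+(x_t)+2L\tau^2q_t+\rho.$$

Finally, $g_+(x_0)\le\Gamma R$ and $(1-\tau/3)^{m/2}\le e^{-5J/6}\le\eta$. Therefore

$$g_+(x_m)\le\eta\Gamma R+6L\tau^2R^2+m\rho.$$

The claim follows from $G(a)\le G(x_m)$ and $\sigma+\eta\Gamma R\le\rho$. □

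**Theorem 1.** *The algorithm of Section 3 makes at most $36J^2T$ queries per criterion, all in $X$. For every choice of convexifications $G_k=h_k\circ F_k$, the following hold.*

*(i) If some $x^*\in X$ satisfies $G_k(x^*)\le h_k(c_k)-\sigma_k$ for all $k$, then the goals are not rejected. In particular, when all $\sigma_k=0$, rejection proves that (1) is infeasible.*

*(ii) If the goals are not rejected, then*

$$G_k(\hat x)\le\max\{h_k(c_k),\min_XG_k\}+E_k,\qquad k=1,\dots,K.$$

*Proof.* The number of queries per criterion is at most $m(J+2)+1+m(2J+2)\le36J^2T$.

(i) Cuts are made only at high points, so (4) gives $x^*\in W_t$. Thus $W_t$ is nonempty and

$$\|v_{t+1}-v_t\|^2\le\|v_t-x^*\|^2-\|v_{t+1}-x^*\|^2.$$

The sum of these terms never exceeds $R^2$.

(ii) Without rejection, $\sum_t\|v_{t+1}-v_t\|^2\le R^2$. Applying Lemma 1 in every round gives

$$G_k(x_k^m)\le\max\{G_k(x_k^0),h_k(c_k)\}+4L_kR^2/T^2+m\rho_k.$$

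All plans follow the same guide, so

$$\|x_k^m-\hat x\|=(1-\tau)^m\|x_k^0-x_1^0\|\le\eta R.$$

Hence $G_k(\hat x)\le G_k(x_k^m)+\rho_k$. Together with Lemma 2, this bounds the error in (ii) by

$$10L_kR^2/T^2+2(m+1)\rho_k.$$

This is at most $E_k$, because $2(m+1)\le12JT$ and $12JT\eta\le\zeta/T^2$. □

## Appendix C.

We now pass from prescribed goals to problem (2).

**Theorem 2.** *There is a deterministic algorithm, making $O(J^3T)$ queries per criterion, with the following property. For every choice of convexifications and every $x^*\in X$ with $G_k(x^*)\le h_k(c_k)-\sigma_k$ for $k\ge2$, it returns a plan satisfying*

$$G_1(\hat x)\le G_1(x^*)+2E_1,\qquad G_k(\hat x)\le h_k(c_k)+E_k\quad(k\ge2).$$

*Proof.* Let $z_0$ be the anchor of $F_1$. Let $z_1$ be the plan obtained from Theorem 1 for the criteria $k\ge2$. For $0\le\lambda\le1$, put $z_\lambda=(1-\lambda)z_0+\lambda z_1$.

To *test* $\lambda$, run the algorithm on all criteria with $c_1=F_1(z_\lambda)$. Any plan returned by a test satisfies the required bounds for $k\ge2$, and so does $z_1$. If a test rejects, Theorem 1(i) implies

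$$G_1(z_\lambda)<G_1(x^*)+\sigma_1.\tag{C.1}$$

If the test at $0$ returns a plan, output it. Theorem 1(ii) and Lemma 2 bound its value by $\min_XG_1+2E_1$. If the test at $1$ rejects, output $z_1$ and use (C.1).

Otherwise, $J$ bisections give a rejected $\lambda$ for which $\lambda+\eta$ is not rejected. Output the plan from the latter test. By Theorem 1(ii) and (C.1), its value is at most

$$G_1(z_{\lambda+\eta})+E_1\le G_1(x^*)+\sigma_1+\eta\Gamma_1R+E_1\le G_1(x^*)+2E_1.\qquad\square$$

## Appendix D.

Here we treat weaker smoothness and strong convexity.

**Theorem 3.** *Let $G_k=h_k\circ F_k$ be convex, with subgradients $\gamma_ku_k$, where $0\le\gamma_k\le\Gamma_k$. Suppose that this field is Hölder continuous on $X$ with exponent $\nu\in[0,1]$ and constant $M$. Then Theorems 1 and 2 hold with $\sigma_k=0$ and with (9) in place of $E_k$.*

*Proof.* Integration along a segment gives $0\le G_k(x)-\ell_z(x)\le M\|x-z\|^{1+\nu}$. For $r\ge0$ and $r_0>0$ we have

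$$r^{1+\nu}\le r_0^{\nu-1}r^2+r_0^{1+\nu}.$$

Thus (3) holds with $L=2Mr_0^{\nu-1}$, $\delta=Mr_0^{1+\nu}$ and $\sigma=0$. Taking $r_0^2=R^2/(JT^3)$ in (7) gives (9). □

**Theorem 4.** *Suppose that the solution set $S$ of (1) is nonempty and that each criterion has a smooth, $\mu_k$-strongly convex convexification, with $\mu_k>0$. Let numbers $\kappa,B\ge1$ be given such that $L_k\le\kappa\mu_k$ and $\Gamma_k\le B\mu_kR$ for all $k$. For $0<\epsilon\le1/2$, a plan within distance $\epsilon R$ of $S$ can be found with $O(\sqrt\kappa\log^3(\kappa B/\epsilon))$ queries per criterion.*

*Proof.* The function $f=\max_k(G_k-h_k(c_k))/\mu_k$ is 1-strongly convex. For $x\in X\setminus S$, $z=\Pi_S(x)$ and $0<\lambda<1$,

$$0<f(z+\lambda(x-z))\le\lambda f(x)-\tfrac12\lambda(1-\lambda)\|x-z\|^2.$$

Dividing by $\lambda$ and letting $\lambda\to0$ gives $\operatorname{dist}(x,S)^2\le2f(x)$.

Take $T=\lceil20\sqrt\kappa\rceil$ and $\zeta=\epsilon/B$. Suppose that $\operatorname{dist}(x,S)\le r$ with $r>\epsilon R$. Apply Theorem 1 to the part of $X$ within distance $r$ of $x$, with diameter bound $2r$. Its output satisfies

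$$f(\hat x)\le(44\kappa+2)r^2/T^2\le r^2/8,$$

so $\operatorname{dist}(\hat x,S)\le r/2$. Start with $r=R$ and repeat $\lceil\log_2(1/\epsilon)\rceil$ times. □

## Appendix E.

Gradient directions can be estimated by comparisons (Karabag, Neary & Topcu 2021, Zhang & Li 2024). We give a version of this argument in which the unknown constants are not used.

**Theorem 5.** *Suppose that the criteria can be compared on the $r$-neighbourhood of $X$, for a known $r>0$. Suppose that each $G_k=h_k\circ F_k$ is convex there, with an $L_k$-Lipschitz gradient of norm at most $\Gamma_k$. Then conclusions (i) and (ii) of Theorem 1 can be obtained from $O(NT\log^3(NT/\zeta))$ comparisons per criterion, with*

$$\sigma_k\le\frac{\zeta(L_kR^2+\Gamma_kR)}{T^2},\qquad E_k\le\frac{12L_kR^2+2\zeta\Gamma_kR}{T^2}.$$

*The same holds for Theorem 2 with one further logarithmic factor.*

*Proof.* Drop the index $k$. Let $I$ be the least positive integer with $192JT^3\sqrt N\,2^{-I}\le\zeta$, and put $\Delta=\min\{r,2^{-I}R\}$. Fix $x\in X$. For a unit vector $e$, let $\operatorname{sg}(e)$ be the sign of $F(x+\Delta e)-F(x-\Delta e)$. This sign is odd in $e$, and smoothness gives

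$$\operatorname{sg}(e)\ge0\quad\Longrightarrow\quad\langle\nabla G(x),e\rangle\ge-L\Delta/2.$$

In any two-dimensional subspace, $I$ bisections of a half-circle give unit vectors $e_\pm$ with $\operatorname{sg}(e_+)\ge0\ge\operatorname{sg}(e_-)$ and $\|e_+-e_-\|\le\pi2^{-I}$. Hence

$$|\langle\nabla G(x),e_+\rangle|\le\xi:=L\Delta/2+\pi2^{-I}\Gamma.$$

Repeat this in a plane orthogonal to the vectors $e_+$ already found, until there are $N-1$ of them. Let $u(x)$ complete the orthonormal basis, with $\operatorname{sg}(u(x))\ge0$. This takes at most $N(I+1)$ comparisons.

For $\gamma(x)=\max\{0,\langle\nabla G(x),u(x)\rangle\}$ we have $\|\nabla G(x)-\gamma(x)u(x)\|\le\sqrt N\xi$. Thus (3) holds with

$$\sigma=\delta=\sqrt N\,\xi R\le4\sqrt N\,2^{-I}(LR^2+\Gamma R).$$

The choice of $I$ gives $48JT\delta\le\zeta(LR^2+\Gamma R)/T^2$. Now apply Theorems 1 and 2. □

## Appendix F.

The next transformation is an LQ counterpart of the double logarithm that Hoffmann et al. (2008) used for the linear model.

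**Theorem 6.** *Under the assumptions of Section 4.5, let $A$ be the largest Euclidean norm of a row of $\mathbf P$. Then $(-\ln\mathrm{TCP})^p/p$ is a smooth convexification of $-\mathrm{TCP}$, with $L=2\alpha^2A^2N_0^p$ and $\Gamma=\alpha AN_0^p$.*

*Proof.* Put $\Lambda(D)=\alpha D+\beta D^2/n$ and $S=\sum_i\omega_ie^{-\Lambda(D_i)}$. For $D\ge0$ we have $p\Lambda'^2\ge p\alpha^2=\Lambda''$, so $e^{-p\Lambda}$ is convex. The function $q=S^p$ is a weighted $\ell_{1/p}$ norm of the nonnegative convex functions $e^{-p\Lambda(D_i)}$. It is therefore convex, and $0<q\le1$.

Let $\pi_i=\omega_ie^{-\Lambda(D_i)}/S$. The inequality $\sum_i\pi_i\ln(\pi_i/\omega_i)\ge0$ gives $\sum_i\pi_i\Lambda(D_i)\le-\ln S$. Since $\Lambda'^2=\alpha^2(1+2p\Lambda)$,

$$\sum_i\pi_i\Lambda'(D_i)^2\le\alpha^2(1-2\ln q).$$

Along any unit direction in $x$, it follows that

$$|q'|/p=q|S'|/S\le\alpha Aq\sqrt{1-2\ln q}\le\alpha A,$$

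$$q''/p\le qS''/S\le\alpha^2A^2q(1-2\ln q)\le2\alpha^2A^2.$$

Multiplication by $N_0^p$ completes the proof. □

## Appendix G.

In the last theorem, every plan stored in a database counts as a queried plan.

**Theorem 7.** *Let $0<\epsilon\le1/100$, $d=\lceil8\ln(1/\epsilon)\rceil$ and $X=[0,1]\times\{s\in\mathbb R^d:\|s\|\le1\}$. Consider pairs of criteria with convex, 3-Lipschitz transforms $G_k=h_k\circ F_k$.*

*(i) Given values and subgradients of $G_1,G_2$, an $\epsilon$-database can be computed deterministically with $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ queries.*

*(ii) Given only values of $F_1,F_2$ and subgradient directions, every deterministic algorithm that always produces an $\epsilon$-database makes at least $\lfloor1/(26\epsilon)\rfloor$ queries on some instance.*

*Proof.* (i) We use the construction of Bronshtein & Ivanov (1975). Write $\mathbf G=(G_1,G_2)$. After evaluating one plan, we can add constants so that $\mathbf G(X)\subset[0,18]^2$. The set $U=\mathbf G(X)+\mathbb R_+^2$ is closed and convex.

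Choose $O(\epsilon^{-1/2})$ points $q^j$, at spacing at most $\sqrt\epsilon$, along the segment

$$\Sigma=\{q:q_1+q_2=-1,\ q_1\le18,\ q_2\le18\}.$$

Let $z^j=\Pi_U(q^j)$. Find plans $x^j$ that minimise the convex functions $\|(\mathbf G(x)-q^j)_+\|^2$ to within $\epsilon^2/4$. The centre-of-gravity method needs $O(d\log(1/\epsilon))$ queries for each (Nemirovski & Yudin 1983). By the projection inequality, the point $\max\{\mathbf G(x^j),q^j\}\in U$, taken componentwise, is within $\epsilon/2$ of $z^j$.

Let $\lambda\ge0$ be a unit vector, and let $z\in\mathbf G(X)$ minimise $\langle\lambda,\cdot\rangle$. There is an $a\ge1/\sqrt2$ with $q=z-a\lambda\in\Sigma$. Choose $j$ with $\|q^j-q\|\le\sqrt\epsilon$. Since $\langle z^j-q^j,z^j-z\rangle\le0$,

$$a\langle\lambda,z^j-z\rangle\le\langle q^j-q,z^j-z\rangle-\|z^j-z\|^2\le\epsilon/4.$$

Thus $\min_j\langle\lambda,\mathbf G(x^j)\rangle\le\min_X\langle\lambda,\mathbf G\rangle+\epsilon$ for all such $\lambda$. By separation,

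$$\mathbf G(x)+(\epsilon,\epsilon)\in\operatorname{conv}\{\mathbf G(x^j)\}+\mathbb R_+^2\qquad(x\in X).$$

Convexity of $G_1$ and $G_2$ shows that the $x^j$ form an $\epsilon$-database.

(ii) Run the algorithm on $F_1(t,s)=t$ and $F_2(t,s)=-t$, with directions $(1,0)$ and $(-1,0)$. Suppose that it makes $Q<\lfloor1/(26\epsilon)\rfloor$ queries, and put $r=13\epsilon$. Some interval $(t_0,t_0+2r)\subset[0,1]$ contains no queried value of $t$.

There is also a unit vector $e$ with $\langle e,s\rangle\le1/2$ for all queried $s$. Indeed, by Hoeffding's inequality, a uniformly random $e\in\{\pm d^{-1/2}\}^d$ fails with probability at most $Q\exp(-d/8)<1$.

Define

$$\phi(t)=\max\{t-t_0,\ 3(t-t_0)-2r\},$$

$$G_1(t,s)=\max\Big\{\phi(t),\ 2(t-t_0)-\tfrac r2\big(1+\langle e,s\rangle\big)\Big\},\qquad G_2(t,s)=-t.$$

Both functions are convex and 3-Lipschitz, and $\phi$ is an increasing bijection of $\mathbb R$. For $t\notin(t_0,t_0+2r)$ we have $G_1=\phi(t)$, and $(1,0)$ is a subgradient direction. The criteria $\phi^{-1}\circ G_1$ and $G_2$ therefore give the same answers to all queries as before, and the algorithm returns the same database.

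The plan $x^*=(t_0+r,e)$ has $G_1(x^*)=r$. Let $(t,s)$ be a convex combination of stored plans with $G_2(t,s)\le G_2(x^*)+\epsilon$. Then $t-t_0\ge r-\epsilon$ and $\langle e,s\rangle\le1/2$, so

$$G_1(t,s)\ge2(r-\epsilon)-\tfrac34r=r+\tfrac54\epsilon>G_1(x^*)+\epsilon.$$

The stored plans are therefore not an $\epsilon$-database. □
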